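\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Search}{\textsf{Search}}
\newcommand{\Exc}{\textsf{Exc}}

\begin{document}
\title{Minimax Classifiers from Near-Bayes Trainers with a Logarithmic Number of Training Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax training searches for an adversarial class prior and retrains a model at each prior it visits. These priors depend on the training data, so a guarantee that holds for each fixed prior no longer applies. We bound the cost of this dependence from both sides. Suppose that, for every fixed prior on $K$ classes, a black-box trainer uses one batch of data, with arbitrary class sizes, to come within $\epsilon$ of the Bayes risk in expectation. The standard remedies take $O(\epsilon^{-2}\log K)$ or $O(K\log(1/\epsilon))$ batches. We prove that $O(\log(K/\epsilon))$ batches and $O(K\epsilon^{-2}\log(K/\epsilon))$ held-out samples per class give, with probability $0.99$, a randomized classifier whose worst-class error is within $O(\epsilon)$ of the minimax risk. The algorithm turns the votes of trained models into lists of nearly tied labels, and its number of calls to the trainer is exponential in $K$. For small $\epsilon$, no algorithm can guarantee excess $O(\epsilon)$ from a total of $o(\log K)$ batches of data. Methods that only select or mix trained models can need $\Omega(\epsilon^{-1}\log K)$ batches when $K\ge\epsilon^{-2}$. We also give an algorithm with polynomially many calls. It uses $\widetilde O(1/\epsilon)$ batches and $O(\epsilon^{-2}\log K)$ held-out samples per class, and its expected excess is $\widetilde O(\epsilon)$.
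\end{abstract}

\begin{IEEEkeywords}
Minimax training, imbalanced data, adversarial prior, sample complexity, data reuse
\end{IEEEkeywords}

\section{Introduction}

A classifier trained on imbalanced data can be accurate on average and still fail on some classes. The minimax classifier protects every class by making the largest class-conditional error as small as possible. Decision theory identifies it as a Bayes classifier for a least favorable prior~\cite{wald}. Training algorithms therefore alternate between fitting a model for a target prior and moving that prior toward the classes on which the model fails~\cite{sagawa,wei,choi}.

Choi and Seo~\cite{choi} developed this approach for neural networks with few minority samples. They hold out one part of the data to update the prior and reuse the other part in every minimization step. Their convergence analysis takes each minimization step to be exact. With finite data, a more realistic premise is that training is nearly optimal for a prior chosen in advance. The priors in minimax training are not chosen in advance: they are built to expose the failures of models trained on the same samples. Measuring the errors on held-out data does not remove this dependence.

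There are two standard remedies when nothing else is known about the trainer. One can give every round a fresh batch, which multiplies the sample size by $O(\epsilon^{-2}\log K)$ for $K$ classes and accuracy $\epsilon$~\cite{freund,chen17}. Alternatively, one can repeat the training until a union bound covers a net of priors, which multiplies it by $O(K\log(1/\epsilon))$. Both factors apply to the minority classes as well.

This raises a basic question. Does learning a minimax classifier require much more data than learning a Bayes classifier for a known prior? We show that a logarithmic factor suffices, apart from an additive term that does not depend on the trainer or on the distributions. Table~\ref{tab:summary} compares the bounds, with $\widetilde O$ hiding factors polynomial in $\log K$ and $\log(1/\epsilon)$. Our contributions are as follows.

\begin{itemize}
\item We convert any trainer with expected excess risk $\epsilon$ over the Bayes risk at every fixed prior into a minimax learner with excess $O(\epsilon)$. It uses $O(\log(K/\epsilon))$ batches, $\widetilde O(K/\epsilon^2)$ held-out samples per class, and exponentially many calls (Theorem~\ref{thm:main}). No capacity bound, stability, smoothness, or balance is assumed. The result also covers every monotone Lipschitz function of the class errors.

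\item We prove that a factor $\Omega(\log K)$ is unavoidable (Theorem~\ref{thm:lower}). Our factor is thus optimal for small $\epsilon$ when $K\ge1/\epsilon$ and a batch has at least $K/\epsilon^2$ samples per class. For $K\ge\epsilon^{-2}$, no rule for updating the prior can attain it if the output is a mixture of trained models (Theorem~\ref{thm:mixture}).

\item We give an algorithm with polynomially many calls that reduces the number of fresh batches from $\widetilde O(\epsilon^{-2})$ to $\widetilde O(\epsilon^{-1})$, at the cost of logarithmic factors in the excess (Theorem~\ref{thm:lazy}). It retrains occasionally and uses logit adjustment in between.
\end{itemize}

\begin{table*}[t]
\centering
\caption{Reductions from minimax learning to a trainer that is within $\epsilon$ of the Bayes risk at each fixed prior.}
\label{tab:summary}
\begin{tabular}{|l|l|l|l|l|}
\hline
Method & Batches & Held-out samples per class & Calls & Worst-class excess\\ \hline
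Fresh batch in every round & $O(\epsilon^{-2}\log K)$ & $O(\epsilon^{-2}\log K)$ & polynomial & $O(\epsilon)$\\ \hline
Union bound over priors & $O(K\log(1/\epsilon))$ & $\widetilde O(K\epsilon^{-2})$ & polynomial & $O(\epsilon)$\\ \hline
Theorem~\ref{thm:main} & $O(\log(K/\epsilon))$ & $\widetilde O(K\epsilon^{-2})$ & exponential & $O(\epsilon)$\\ \hline
Theorem~\ref{thm:lazy} & $O(\epsilon^{-1}\log K\log(1/\epsilon))$ & $O(\epsilon^{-2}\log K)$ & polynomial & $\widetilde O(\epsilon)$\\ \hline
\end{tabular}
\end{table*}

Section~\ref{sec:problem} states the problem and reviews earlier work. Section~\ref{sec:method} presents the algorithms, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. Longer proofs are in the appendices.

\section{Problem Definition and Related Work}\label{sec:problem}

Class $y\in[K]:=\{1,\dots,K\}$, with $K\ge2$, has an unknown density $p_y$ with respect to a measure $\mu$ on $\mathcal X$. This is no restriction, since $\mu$ can be the sum of the class distributions. For a possibly randomized classifier $h$, let $e_y(h)$ be its error probability on class $y$, and let $e(h)\in[0,1]^K$ collect these errors. For a prior $\pi$, define the risk, the Bayes risk, and the excess risk by
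\begin{align}
R(\pi,h)&:=\langle\pi,e(h)\rangle,\\
R(\pi)&:=1-\int\max_y\pi_yp_y\,d\mu,\\
\Exc_\pi(h)&:=R(\pi,h)-R(\pi).
\end{align}
The minimax risk is $R^*:=\inf_h\max_ye_y(h)$. It equals the max-min value $\max_\pi R(\pi)$, although we only use $R(\pi)\le R^*$.

A \emph{batch} $S$ contains $m_y$ independent samples from each class $y$. The numbers $m_y$ are arbitrary. A \emph{trainer} $A$ maps a batch and a prior to a classifier $A(S,\pi):\mathcal X\to[K]$, measurably in the batch and the instance. Its random seed, if any, is regarded as part of $S$. Write
\begin{align}
\epsilon_A(\pi):=\E_S\big[\Exc_\pi(A(S,\pi))\big].
\end{align}
We call $A$ \emph{$\epsilon$-accurate} if $\epsilon_A(\pi)\le\epsilon$ for every prior $\pi$. This is required only for the distributions at hand. It allows every batch to fail badly at some priors that depend on the batch.

The goal is to reach worst-class error $R^*+O(\epsilon)$ from independent batches $S_1,\dots,S_L$ and a held-out set, with $L$ as small as possible.

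\subsection{Related Work for Inner Minimization}

Data reuse is usually justified by uniform convergence over a model class~\cite{mohri,diana}. Sharper results of this kind give nearly optimal sample complexities for VC classes when samples can be requested on demand~\cite{zhang24,peng}. Hanashiro, Shetty, and Jaillet~\cite{hanashiro} compare learning from one and from several distributions under bounded label noise. Unequal sample budgets are treated in~\cite{zhang23} for convex losses. Another approach fits a single scorer and adjusts its logits for each prior~\cite{menon}; the guarantee in~\cite{wei} then depends on the $L_1$ error of the estimated posterior. These results use structure that an $\epsilon$-accurate trainer need not have.

Our constructions borrow several ideas. Langford and Zadrozny~\cite{probing} estimate probabilities by probing a classifier learner with different weights. Beygelzimer, Langford, and Ravikumar~\cite{tournaments} analyze regret along trees of labels. Random halving is a classical way to isolate one of many solutions~\cite{valiant}, and the instability of thresholded estimates is a central issue in replicable learning~\cite{replicable}.

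\subsection{Related Work for Outer Maximization}

Exponential gradient ascent (EGA) finds a nearly minimax mixture in $O(\epsilon^{-2}\log K)$ calls to an oracle that succeeds at the queried priors~\cite{freund,chen17}. Klein and Young~\cite{klein} show with random matrices that mixtures can need this many components. Our Theorem~\ref{thm:mixture} adapts their idea to a trainer that may be called without limit on the same data.

In collaborative learning without label noise, majority votes reduce the overhead to a logarithm of the number of distributions~\cite{blum,chen18,nguyen}. The usual voting argument preserves the error only up to a constant factor, so it does not control the excess when $R^*\gg\epsilon$. General methods for adaptive data reuse~\cite{dwork} have a cost that grows polynomially with the number of rounds. We know of no earlier reduction that reaches $R^*+O(\epsilon)$ under our assumption with a number of batches logarithmic in both $K$ and $1/\epsilon$.

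\section{Our Proposed Method}\label{sec:method}

We cannot make the trainer succeed at every data-dependent prior. We instead arrange that models trained at a \emph{nonrandom} collection of priors can answer every adversarial prior. The first component replaces a predicted label by a list that contains a reference label independent of the data. The second chooses from this list according to the adversarial prior. The held-out data then find a good combination.

\subsection{Voted Lists for Model Training}

Fix a prior $\pi$ with positive entries and an instance $x$. For a nonempty $B\subseteq[K]$, let $\pi^B$ be $\pi$ conditioned on $B$. Let $g_B^j$ be the classifier $A(S_j,\pi^B)$ with every output outside $B$ replaced by $\min B$. The replacement does not increase its risk at $\pi^B$. The observed and expected \emph{shares} of a set $O\subseteq B$ are
\begin{align}
\hat q_B(O)&:=\frac1L\sum_{j=1}^L\one[g_B^j(x)\in O],\\
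q_B(O)&:=\Pr[g_B^1(x)\in O].
\end{align}

Draw a random tree $\omega$, independently of the data, as follows. The root carries the set $[K]$. A node carrying $B$ has an infinite sequence of children. Each child independently keeps each element of $B$ with probability $1/2$. The \emph{options} of the node are first the singletons $\{y\}$, $y\in B$, in increasing order, and then its children in order. A child that carries a single label still counts as a child.

For $0<\alpha\le\beta\le1/6$, the procedure $\Search(q,\alpha,\beta)$ starts by visiting the root. At a visited node carrying $B$, it does the following.
\begin{enumerate}
\item It examines the options in order, up to and including the first one whose share under $q_B$ is at least $\beta$.
\item It accepts every examined option with share at least $\alpha$.
\item It adds the labels of the accepted singletons to the output list and visits the accepted children.
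\end{enumerate}
We run a narrow, an observed, and a wide search on the same tree:
\begin{align}
\{y^\circ\}&:=\Search(q,\tfrac3{30},\tfrac3{30}),\\
\hat\Lambda&:=\Search(\hat q,\tfrac2{30},\tfrac4{30}),\\
\Lambda^+&:=\Search(q,\tfrac1{30},\tfrac5{30}).
\end{align}
The narrow search accepts one option per node, so it returns one label. Only $\hat\Lambda$ is computed by the algorithm. The other two outputs do not depend on the batches and serve the analysis.

\medskip
\noindent\textbf{Comparison with Majority Voting:} Suppose that two classes have the same distribution and equal prior values. A trainer that returns a constant classifier chosen by a fair coin has no excess risk at this prior. Yet a majority of such models gives one class error $1$, and which class it is depends on the data. Averaging the models leaves fluctuations of order $L^{-1/2}$. The rule ``predict class $1$ if its share is at least $1/10$'' is stable in this example, but it is unstable when the expected share is near $1/10$. The list keeps both outcomes in such borderline cases. If the votes are spread over many labels, the search restricts the prior to random subsets until they concentrate.

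\medskip
\noindent\textbf{Analysis:} Let $U_d$ be a random set that contains each class independently with probability $2^{-d}$.

\begin{lemma}\label{lem:size}
Fix any probability distributions $q_B$ on the nonempty sets $B\subseteq[K]$ and any $0<\alpha\le\beta\le1/6$. For every nonnegative function $\phi$ on subsets of $[K]$,
\begin{align}\label{eq:size}
\E_\omega\sum_{\text{visited nodes}}\phi(B)\le\sum_{d\ge0}\Big(\frac{16}{13}\Big)^d\E\phi(U_d).
\end{align}
The search examines fewer than $6K$ options in expectation, and it almost surely stops with a nonempty list.
\end{lemma}
\begin{IEEEproof}
Condition on a node being visited and carrying $B$. Its children are still independent random halves of $B$. They are examined only if every singleton has share below $\beta\le1/6$. In that case the share of a child is symmetric about $1/2$ and has variance $\frac14\sum_yq_B(\{y\})^2\le1/24$. By symmetry and Chebyshev's inequality, it is below $1/6$ with probability at most $3/16$.

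Hence the $i$-th child is examined with probability at most $(3/16)^{i-1}$, independently of the set it carries. Let $H\phi(B)$ be the mean of $\phi$ on a random half of $B$. The expected sum of $\phi$ over the examined children is at most $\frac{16}{13}H\phi(B)$. Induction on the depth gives~\eqref{eq:size}.

With $\phi(B)=|B|$, the right side of~\eqref{eq:size} is $13K/5$. Visited sets are nonempty, so this bounds the expected numbers of both visited nodes and examined singletons. The expected number of examined children is then at most $16K/5$. Thus the search is almost surely finite. Every visited node accepts an option, so a deepest visited node accepts a singleton.
\end{IEEEproof}

Define
\begin{align}\label{eq:epsbar}
\bar\epsilon(\pi):=\frac5{13}\sum_{d\ge0}\Big(\frac{16}{13}\Big)^d\E\big[\pi(U_d)\,\epsilon_A(\pi^{U_d})\big],
\end{align}
where the empty set contributes zero. Since $\E\pi(U_d)=2^{-d}$, this is a weighted average of values of $\epsilon_A$. In particular, $\bar\epsilon(\pi)\le\epsilon$ for an $\epsilon$-accurate trainer. Also write
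\begin{align}
v_y:=\pi_yp_y(x),\quad V(B):=\max_{y\in B}v_y,\quad b:=\min_{y\in\Lambda^+}v_y.
\end{align}
Let $G$ be the event that $|\hat q_B(O)-q_B(O)|<1/30$ for every option examined by the wide search.

\begin{proposition}\label{pro:list}
The lists have the following properties.
\begin{enumerate}
\item[(a)] We have $y^\circ\in\Lambda^+$, and on $G$ we have $y^\circ\in\hat\Lambda\subseteq\Lambda^+$.
\item[(b)] For each $x$, $\Pr[G^c]\le12Ke^{-L/450}$, where the probability is over the batches and the tree.
\item[(c)] $\E_\omega\int b\,d\mu\ge1-R(\pi)-78\bar\epsilon(\pi)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:list}. Part (c) says that even the least useful label in the wide list is nearly Bayes-optimal on average.

\subsection{Tie Breaking for the Adversarial Prior}

For an ordering $\sigma$ of the classes, let $h_{\pi,\sigma}$ be the randomized classifier that draws $\omega$, computes $\hat\Lambda$, and predicts its first label in the order $\sigma$. Define
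\begin{align}
a_y(\pi)&:=\frac1{\pi_y}\E_\omega\int\one[y^\circ=y]\,b\,d\mu,\\
\hat a_y(\pi)&:=\frac1{\pi_y}\E_\omega\int\one[y^\circ=y]\,\one[G]\,b\,d\mu.
\end{align}
The vector $a(\pi)$ is a pessimistic account of the class accuracies of the reference label. It is nonrandom. Since $b\le\pi_yp_y$ when $y^\circ=y$, we have $0\le\hat a_y\le a_y\le1$. For the same reason, Proposition~\ref{pro:list} gives
\begin{align}
\E[a_y(\pi)-\hat a_y(\pi)]&\le12Ke^{-L/450},\label{eq:stable}\\
1-\langle\pi,a(\pi)\rangle&\le R(\pi)+78\bar\epsilon(\pi).\label{eq:value}
\end{align}
The next proposition shows that the accuracies $\hat a(\pi)$ can be delivered against any prior, however it was chosen.

\begin{proposition}\label{pro:tie}
Fix the batches and any prior $\nu$. If $\sigma$ orders the classes by decreasing $\nu_y/\pi_y$, then
\begin{align}
R(\nu,h_{\pi,\sigma})\le1-\langle\nu,\hat a(\pi)\rangle.
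\end{align}
\end{proposition}
\begin{IEEEproof}
Let $\hat y$ be the predicted label. On $G$, the label $y^\circ$ belongs to $\hat\Lambda$, and $\hat y$ belongs to $\Lambda^+$. Therefore
\begin{align}
\nu_{\hat y}p_{\hat y}(x)=\frac{\nu_{\hat y}}{\pi_{\hat y}}v_{\hat y}\ge\frac{\nu_{y^\circ}}{\pi_{y^\circ}}\,b.
\end{align}
Off $G$, the left side is nonnegative. Integrating over $\mu$ and averaging over $\omega$ gives $1-R(\nu,h_{\pi,\sigma})\ge\langle\nu,\hat a(\pi)\rangle$.
\end{IEEEproof}

\subsection{Min-Max Algorithm Description}

Let $\psi:[0,1]^K\to\mathbb R$ be nondecreasing in each coordinate and $1$-Lipschitz in the maximum norm. Our main example is $\psi(e)=\max_ye_y$. Others are the average of the $M$ largest class errors and the largest risk over a given set of priors. Algorithm~\ref{alg:list} minimizes $\psi$ over mixtures of list classifiers built on the grid
\begin{align}
\Pi:=\big\{w/\|w\|_1:\ w\in[N]^K\big\}.
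\end{align}

\begin{algorithm}[t]
\caption{Min-max training with voted lists}
\label{alg:list}
\begin{algorithmic}
\STATE \textbf{Input:} batches $S_1,\dots,S_L$, $n_0$ held-out samples per class, $N$, $\psi$
\STATE Train $A(S_j,\pi^B)$ for all $j\in[L]$, $\pi\in\Pi$, $\emptyset\ne B\subseteq[K]$
\STATE $\mathcal F\leftarrow\{h_{\pi,\sigma}:\pi\in\Pi,\ \sigma\text{ an ordering of }[K]\}$
\STATE Compute the held-out class errors $\hat e(f)$ of each $f\in\mathcal F$, with an independent tree for each sample
\STATE \textbf{Output:} the mixture $\hat h$ of $\mathcal F$ whose weights $\lambda$ minimize $\psi\big(\sum_f\lambda_f\hat e(f)\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\gamma,\delta\in(0,1)$. Run Algorithm~\ref{alg:list} with $N=\lceil10K/\gamma\rceil$ and
\begin{align}
L&\ge450\ln\frac{120K^2}{\gamma\delta},\\
n_0&\ge\frac{25}{2\gamma^2}\Big(K\ln(NK)+\ln\frac{4K}\delta\Big).
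\end{align}
If the trainer is $\epsilon$-accurate, then with probability at least $1-\delta$,
\begin{align}\label{eq:main}
\psi(e(\hat h))\le\inf_h\psi(e(h))+78\epsilon+\gamma,
\end{align}
where the infimum is over all randomized classifiers. Moreover, for $\psi(e)=\max_ye_y$ and an arbitrary trainer, with probability at least $1-\delta$,
\begin{align}\label{eq:priordep}
\max_ye_y(\hat h)\le\max_{\pi\in\Pi}\big\{R(\pi)+78\bar\epsilon(\pi)\big\}+\gamma.
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It applies the minimax theorem to the nonrandom vectors $a(\pi)$ and obtains a nonrandom mixture of priors. The batches only have to behave well on average over this mixture. For that reason the size of $\Pi$ enters $n_0$ but not $L$.

The algorithm does not need to know $\epsilon$. The bound~\eqref{eq:priordep} is useful for imbalanced data, where the trainer's accuracy varies with the prior: a larger value of $\bar\epsilon(\pi)$ is tolerated wherever $R(\pi)$ is well below $R^*$. Taking $\gamma=\epsilon$ in~\eqref{eq:main} gives a statement about arbitrary statistical models.

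\begin{corollary}\label{cor:model}
Let $\mathcal P$ be any family of $K$-class problems and let $\epsilon,\delta\in(0,1/2)$. Suppose that some trainer with $m_y$ samples from class $y$ is $\epsilon$-accurate on all of $\mathcal P$. Then one learner attains worst-class error at most $R^*+79\epsilon$, with probability at least $1-\delta$, on every problem in $\mathcal P$ from
\begin{align}
O\Big(\Big(m_y+\frac K{\epsilon^2}\Big)\log\frac K{\epsilon\delta}\Big)
\end{align}
samples of class $y$. The implied constant is universal.
\end{corollary}

For example, suppose that the trainer has excess $\sqrt{d/m}$ with $m$ samples per class, where $d\ge K$. Up to logarithmic factors, $n$ samples per class then give worst-class excess $\sqrt{d/n}$. The two standard remedies give $(d/n)^{1/4}$ and $\sqrt{Kd/n}$.

\subsection{Logit Adjustment for Polynomially Many Calls}

Algorithm~\ref{alg:list} calls the trainer up to $L(2N)^K$ times. We now trade some of its savings for efficiency. The idea is to build, from one batch, a scorer that remains useful for many rounds of EGA.

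Fix a binary tree of depth $D:=\lceil\log_2K\rceil$ whose leaves are the classes, and identify each node with the set of classes below it. Fix an integer $I\ge1$, a batch $S$, and a prior $\pi$ with positive entries. Consider a non-root node $B$ with parent $B^+$ and a level $u\in\{2^{-1},\dots,2^{-I}\}$. Train $g_{B,u}$ on $S$ at the prior proportional to
\begin{align}\label{eq:probe}
w_y=\begin{cases}\pi_y,&y\in B,\\(1-u)\pi_y,&y\in B^+\setminus B,\\0,&\text{otherwise.}\end{cases}
\end{align}
Let $\hat d_B(x)$ be the largest $u$ with $g_{B,u}(x)\notin B$, or $0$ if there is none. Define the scorer and its adjustment to a prior $\nu$ by
\begin{align}
s_y(x)&:=\prod_{\text{non-root }B\ni y}\big(1-\hat d_B(x)\big),\label{eq:score}\\
h_\nu(x)&:=\arg\max_y\frac{\nu_y}{\pi_y}s_y(x),\label{eq:adjust}
\end{align}
with ties broken by the smallest label.

\begin{proposition}\label{pro:local}
If the trainer is $\epsilon$-accurate, there is a random variable $\Xi\ge0$ with $\E\Xi\le\frac92DI\epsilon+\frac34D2^{-I}$ such that
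\begin{align}\label{eq:local}
\Exc_\nu(h_\nu)\le\tfrac34\Exc_\pi(h_\nu)+\Xi
\end{align}
simultaneously for all priors $\nu$ with $\nu_y\le\frac32\pi_y$ for every $y$.
\end{proposition}

The term $\Exc_\pi(h_\nu)$ need not be small. However, if EGA retrains at random times, this term is on average hardly larger than $\Exc_\nu(h_\nu)$. The factor $3/4$ then lets us absorb it into the left side.

\begin{algorithm}[t]
\caption{Min-max training with occasional retraining}
\label{alg:lazy}
\begin{algorithmic}
\STATE \textbf{Parameters:} $\eta\in(0,1/2]$, $T=\lceil\eta^{-2}\ln K\rceil$, $\rho=\frac52\eta\ln\frac1\eta$, $I=\lceil\log_2(D/\eta)\rceil$
\STATE \textbf{Input:} $1+\lfloor2\rho T\rfloor$ batches, $T$ held-out samples per class
\STATE $\nu^1\leftarrow$ uniform prior
\FOR{$t=1$ \textbf{to} $T$}
\IF{$t=1$ or an independent coin of bias $\rho$ lands heads}
\STATE Set $\pi\leftarrow\nu^t$ and build~\eqref{eq:score} from an unused batch; if none is left, stop and output any classifier
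\ENDIF
\STATE $h_t\leftarrow h_{\nu^t}$ as in~\eqref{eq:adjust}
\STATE $\ell_y^t\leftarrow$ error of $h_t$ on the $t$-th held-out sample of class $y$
\STATE $\nu_y^{t+1}\propto\nu_y^t\exp(\eta\ell_y^t)$
\ENDFOR
\STATE \textbf{Output:} the uniform mixture $\hat h$ of $h_1,\dots,h_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lazy}
Algorithm~\ref{alg:lazy} uses $O(\eta^{-1}\log K\log(1/\eta))$ batches and makes at most $2KI$ calls on each. If the trainer is $\epsilon$-accurate, then
\begin{align}
\E\max_ye_y(\hat h)\le R^*+18DI\epsilon+14\eta.
\end{align}
\end{theorem}

Appendices~\ref{app:local} and~\ref{app:lazy} prove these two statements. Setting $\eta=\epsilon$ gives the last row of Table~\ref{tab:summary}. For a trainer with excess $\sqrt{d/m}$, the rate improves from $(d/n)^{1/4}$ to $(d/n)^{1/3}$, up to logarithmic factors.

\section{Lower Bounds}\label{sec:lower}

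In this section a batch has $m$ samples per class. The learner receives at most $Lm$ samples per class in total, including any that it holds out. We fix $C\ge1$ and $0<\epsilon\le1/(8C)$, and we ask for excess at most $C\epsilon$.

\subsection{Results for Arbitrary Algorithms}

\begin{theorem}\label{thm:lower}
Let $K\ge4$, $m\ge2\ln(4C)$, and $L\le\ln\lfloor K/2\rfloor/\ln(4C)$. There are a finite family of problems and a trainer that is $\epsilon$-accurate on all of them, with the following property. For every learner, even one that knows the family, some problem in the family has
\begin{align}
\Pr\big[\max_ye_y(\hat h)>R^*+C\epsilon\big]>1/2.
\end{align}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, is a coupon-collector argument. Take $C=79$, a constant $\delta<1/2$, $K\ge1/\epsilon$, and $m\ge K/\epsilon^2$. Corollary~\ref{cor:model} and Theorem~\ref{thm:lower} then show that the optimal overhead is $\Theta(\log K)$.

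\subsection{Results for Mixtures of Trained Models}

A \emph{mixture method} calls the trainer any number of times, at any priors, on batches assembled in any way from its observed samples. It outputs a mixture of the returned models. This includes outputting a single model. It covers EGA and the linear ascent of~\cite{choi} whenever each minimization step is a call to the trainer.

\begin{theorem}\label{thm:mixture}
There are $c,K_0>0$, depending only on $C$, such that the following holds for all $m\ge1$ and $K\ge\max\{K_0,\epsilon^{-2}\}$. There are a problem and an $\epsilon$-accurate trainer for which every mixture method with $L\le c\,\epsilon^{-1}\ln K$ satisfies
\begin{align}
\Pr\big[\max_ye_y(\hat h)\ge R^*+2C\epsilon\big]\ge1/2.
\end{align}
This remains true if the method is told the exact class errors of every model.
\end{theorem}

The proof, in Appendix~\ref{app:mixture}, finds a data-dependent prior at which \emph{every} obtainable model fails. The trainer is constructed for this purpose. Thus the theorem limits what follows from fixed-prior accuracy, and it makes no claim about a particular network.

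\section{Conclusion}\label{sec:conclusion}

If the Bayes risk can be approached at every fixed prior, then the minimax risk can be approached with logarithmically more training data and a held-out set whose size does not depend on the model. For many classes and large batches, the logarithmic factor is optimal. Attaining it requires combining predictions instance by instance, because selecting or mixing trained models can cost a further factor of order $1/\epsilon$.

The optimal reduction is a statistical result. It makes exponentially many calls, its held-out set grows with $K$, and its constants are not tuned. Algorithm~\ref{alg:lazy} avoids the first two costs but uses $\widetilde O(1/\epsilon)$ batches. We do not know whether one algorithm can have the advantages of both. Our upper bounds also use closeness to the Bayes risk, and they do not address trainers that only compete with a misspecified model class.

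\appendices

\section{Proof of Proposition~\ref{pro:list}}\label{app:list}

(a) Suppose that $G$ holds, and consider a node visited by the wide search. Its last examined option has expected share at least $5/30$, hence observed share above $4/30$. If the observed search visits this node, it therefore stops at or before that option. Every option it accepts has expected share above $1/30$ and is accepted by the wide search. Induction on the depth gives $\hat\Lambda\subseteq\Lambda^+$.

Next, consider a node visited by all three searches. The narrow search accepts the first option $O$ with expected share at least $3/30$. The wide search examines $O$ and all earlier options, and it accepts $O$. The earlier options have observed share below $4/30$, and $O$ has observed share above $2/30$. Hence the observed search reaches and accepts $O$. Induction gives $y^\circ\in\hat\Lambda$. The comparison of the narrow and wide searches does not use $G$, so $y^\circ\in\Lambda^+$ in any case.

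(b) Given $\omega$, the options examined by the wide search do not depend on the batches. Each observed share is a mean of $L$ independent indicators. By Hoeffding's inequality, it deviates by $1/30$ or more with probability at most $2e^{-L/450}$. A union bound and Lemma~\ref{lem:size} give the claim.

(c) Let $r_\emptyset:=0$ and
\begin{align}
r_B(x):=V(B)-\sum_{y\in B}q_B(\{y\})v_y\ge0.
\end{align}
By the definition of the Bayes risk,
\begin{align}\label{eq:rint}
\int r_B\,d\mu=\pi(B)\E\Exc_{\pi^B}(g_B^1)\le\pi(B)\,\epsilon_A(\pi^B).
\end{align}
For a nonempty $O\subseteq B$ we have $r_B\ge q_B(O)(V(B)-V(O))$. Every option accepted by the wide search thus satisfies $V(B)-V(O)\le30r_B$. Summing along the path from the root to any label of $\Lambda^+$ gives
\begin{align}
V([K])-b\le30\sum_{\text{visited nodes}}r_B(x).
\end{align}
Apply Lemma~\ref{lem:size} at each $x$ with $\phi(B)=r_B(x)$. The law of $U_d$ does not depend on $x$, so integration and~\eqref{eq:rint} yield
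\begin{align}
\E_\omega\int\big(V([K])-b\big)d\mu\le30\cdot\frac{13}5\bar\epsilon(\pi)=78\bar\epsilon(\pi).
\end{align}
Finally, $\int V([K])\,d\mu=1-R(\pi)$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use von Neumann's minimax theorem in the following form. Let $\mathcal Z\subset\mathbb R^K$ be finite. If for every prior $\nu$ some $\zeta\in\mathcal Z$ has $\langle\nu,\zeta\rangle\le t$, then some convex combination of $\mathcal Z$ has all coordinates at most $t$.

Fix a nonrandom $z\in[0,1]^K$ and $t\ge0$ such that
\begin{align}\label{eq:target}
R(\pi)+78\bar\epsilon(\pi)\le\langle\pi,z\rangle+t\quad\text{for all }\pi\in\Pi.
\end{align}
We will show that, with probability at least $1-\delta$,
\begin{align}\label{eq:goal}
\psi(e(\hat h))\le\psi(z)+t+4\gamma/5.
\end{align}
To obtain~\eqref{eq:main}, take $t=78\epsilon$ and $z=e(h)$ for a classifier $h$ within $\gamma/5$ of the infimum. To obtain~\eqref{eq:priordep}, take $z=0$ and let $t$ be the maximum in~\eqref{eq:priordep}.

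\smallskip
\noindent\emph{Step 1: a nonrandom mixture of priors.} Given a prior $\nu$, put $w_y=\max\{1,\lceil N\nu_y\rceil\}$ and $\pi=w/\|w\|_1\in\Pi$. Since $\|w\|_1\le N+K$, we have $\pi\ge\frac N{N+K}\nu$ coordinatewise. Hence $\|\pi-\nu\|_1\le2K/N\le\gamma/5$.

The vector $\one-a(\pi)-z$ has entries in $[-1,1]$. By~\eqref{eq:value} and~\eqref{eq:target}, its inner product with $\pi$ is at most $t$. Its inner product with $\nu$ is therefore at most $t+\gamma/5$. The minimax theorem gives a distribution $Q$ on $\Pi$ such that
\begin{align}
1-\sum_\pi Q(\pi)a_y(\pi)\le z_y+t+\gamma/5\quad\text{for all }y.
\end{align}
The distribution $Q$ does not depend on the data.

\smallskip
\noindent\emph{Step 2: the observed lists.} By~\eqref{eq:stable} and the choice of $L$,
\begin{align}
\E\sum_y\sum_\pi Q(\pi)\big(a_y(\pi)-\hat a_y(\pi)\big)\le\frac{\gamma\delta}{10}.
\end{align}
All terms are nonnegative. By Markov's inequality, with probability at least $1-\delta/2$,
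\begin{align}\label{eq:good}
1-\sum_\pi Q(\pi)\hat a_y(\pi)\le z_y+t+2\gamma/5\quad\text{for all }y.
\end{align}
Assume~\eqref{eq:good}, and let $\nu$ be any prior. Averaging over $\nu$ shows that some $\pi\in\Pi$ has $1-\langle\nu,\hat a(\pi)\rangle\le\langle\nu,z\rangle+t+2\gamma/5$. By Proposition~\ref{pro:tie}, some $f\in\mathcal F$ has $\langle\nu,e(f)-z\rangle\le t+2\gamma/5$. A second application of the minimax theorem gives a mixture $\bar h$ of $\mathcal F$ with
\begin{align}
e_y(\bar h)\le z_y+t+2\gamma/5\quad\text{for all }y.
\end{align}
Since $\psi$ is monotone and Lipschitz, $\psi(e(\bar h))\le\psi(z)+t+2\gamma/5$.

\smallskip
\noindent\emph{Step 3: selection.} We have $|\mathcal F|\le N^KK!\le(NK)^K$, and $\mathcal F$ is independent of the held-out set. By Hoeffding's inequality, $\|\hat e(f)-e(f)\|_\infty\le\gamma/5$ for all $f\in\mathcal F$, except with probability at most
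\begin{align}
2K(NK)^K\exp(-2n_0\gamma^2/25)\le\delta/2.
\end{align}
By linearity the same deviation bound holds for all mixtures. Hence $\psi(e(\hat h))\le\psi(e(\bar h))+2\gamma/5$, which proves~\eqref{eq:goal}.

\section{Proof of Proposition~\ref{pro:local}}\label{app:local}

Fix $x$, keep the notation $v_y$ and $V(B)$, and put $V_0:=V([K])$. For the weights $w$ in~\eqref{eq:probe} and the label $g=g_{B,u}(x)$, let
\begin{align}
r_{B,u}(x):=\max_yw_yp_y(x)-w_gp_g(x).
\end{align}
Then $\E\int r_{B,u}\,d\mu\le\epsilon\|w\|_1\le\epsilon\pi(B^+)$. Each class has at most $D$ proper ancestors, and each of them has two children. Thus $r:=\sum_{B,u}r_{B,u}$ satisfies $\E\int r\,d\mu\le2DI\epsilon$.

Let $d_B:=1-V(B)/V(B^+)$, with $d_B:=0$ if $V(B^+)=0$. There are two ways in which a probe can be wrong.
\begin{itemize}
\item If $g\notin B$, the predicted label has value at most $(1-u)V(B^+)$, while $V(B)$ is available. Hence $r_{B,u}\ge(u-d_B)V(B^+)$.
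\item If $g\in B$ and $d_B>u$, the value $(1-u)V(B^+)$ is available outside $B$. Hence $r_{B,u}\ge(d_B-u)V(B^+)$.
\end{itemize}
It follows that
\begin{align}
V(B^+)(\hat d_B-d_B)_+&\le\textstyle\sum_ur_{B,u},\label{eq:d1}\\
V(B^+)(d_B-2\hat d_B)_+&\le\textstyle\sum_ur_{B,u}+2^{-I}V_0.\label{eq:d2}
\end{align}
For~\eqref{eq:d1}, use $u=\hat d_B$ when $\hat d_B>0$. For~\eqref{eq:d2}, the case $\hat d_B=1/2$ is trivial; otherwise use $u=\max\{2\hat d_B,2^{-I}\}$, for which $g\in B$.

Let $B_1,\dots,B_k$ be the non-root nodes on the path from the root to $y$. For any $z_i\in[0,1]$, telescoping gives
\begin{multline}
v_y-V_0\prod_i(1-z_i)\\=\sum_iV(B_i^+)(z_i-d_{B_i})\prod_{j>i}(1-z_j).
\end{multline}
Taking $z_i=\hat d_{B_i}$ and then $z_i=2\hat d_{B_i}$, we obtain
\begin{align}
v_y&\le V_0s_y+r,\label{eq:s1}\\
V_0\prod_i(1-2\hat d_{B_i})&\le v_y+r+D2^{-I}V_0.
\end{align}
The function $\tau\mapsto\prod_i(1-\tau\hat d_{B_i})$ is convex on $[0,2]$, because its factors are nonnegative, affine, and nonincreasing. Comparing its values at $0$, $1$, and $2$ gives
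\begin{align}\label{eq:s2}
V_0s_y\le v_y+\tfrac12(V_0-v_y)+\tfrac12\big(r+D2^{-I}V_0\big).
\end{align}

Now put $\lambda_y=\nu_y/\pi_y\le3/2$ and $\hat y=h_\nu(x)$. By~\eqref{eq:s1}, the definition of $\hat y$, and~\eqref{eq:s2}, every $y$ satisfies
\begin{align}
\lambda_yv_y&\le\lambda_{\hat y}V_0s_{\hat y}+\tfrac32r\nonumber\\
&\le\lambda_{\hat y}v_{\hat y}+\tfrac34(V_0-v_{\hat y})+\tfrac94r+\tfrac34D2^{-I}V_0.
\end{align}
Maximize over $y$ and integrate, using $\int V_0\,d\mu\le1$. This gives~\eqref{eq:local} with $\Xi=\frac94\int r\,d\mu+\frac34D2^{-I}$, which does not depend on $\nu$.

\section{Proof of Theorem~\ref{thm:lazy}}\label{app:lazy}

The resource bounds follow from the parameters. For $\eta\le1/2$ and $K\ge2$, they also satisfy $\rho<1$, $1/(\rho T)\le\eta$, and $\rho T\ge3\ln(1/\eta)$. By the Chernoff bound, the batches run out with probability at most $e^{-\rho T/3}\le\eta$. We may therefore analyze the algorithm with unlimited batches and add $\eta$ at the end.

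Let $c(t)$ be the last retraining time up to $t$, and put
\begin{align}
X:=\E\sum_tR(\nu^t,h_t),\qquad Y:=\E\sum_tR(\nu^t).
\end{align}
The normalizer $Z_t=\sum_y\nu_y^te^{\eta\ell_y^t}$ is at least $1$. By Hoeffding's lemma, for any rounds $i\le j$,
\begin{align}\label{eq:hedge}
\frac1\eta\ln\sum_y\nu_y^ie^{\eta\sum_{t=i}^j\ell_y^t}
&=\frac1\eta\sum_{t=i}^j\ln Z_t\nonumber\\
&\le\sum_{t=i}^j\Big(\langle\nu^t,\ell^t\rangle+\frac\eta8\Big).
\end{align}
By Jensen's inequality, the left side is at least $\sum_{t=i}^j\langle\nu^i,\ell^t\rangle$. Sum this over the intervals on which $c(t)$ is constant. Given everything that precedes the $t$-th held-out samples, $\ell^t$ has mean $e(h_t)$. Therefore
\begin{align}\label{eq:X}
\E\sum_tR(\nu^{c(t)},h_t)\le X+T\eta/8.
\end{align}

For $i\le t$, the event $c(t)=i$ is independent of $\nu^i$ and has probability at least $\rho(1-\rho)^{t-i}$. Since $0\le R(\cdot)\le1$,
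\begin{align}\label{eq:Y}
\E\sum_tR(\nu^{c(t)})&\ge\sum_i\big(1-(1-\rho)^{T-i+1}\big)\E R(\nu^i)\nonumber\\
&\ge Y-1/\rho.
\end{align}

If $t-c(t)\le2/(5\eta)$, then $\nu^t\le e^{2/5}\nu^{c(t)}\le\frac32\nu^{c(t)}$. This condition fails with probability at most $e^{-2\rho/(5\eta)}=\eta$, and we then bound the excess risk by $1$. Given all the coins, each batch is independent of the prior at which it is used. Proposition~\ref{pro:local}, together with~\eqref{eq:X}, \eqref{eq:Y}, and $D2^{-I}\le\eta$, gives
\begin{align}
\frac{X-Y}T\le\frac34\Big(\frac{X-Y}T+\frac\eta8+\eta\Big)+\frac92DI\epsilon+\frac34\eta+\eta.
\end{align}
Since $Y\le TR^*$, we obtain $X/T\le R^*+18DI\epsilon+\frac{83}8\eta$.

Finally, apply~\eqref{eq:hedge} with $i=1$ and $j=T$. As $\nu^1$ is uniform,
\begin{align}
\E\max_y\frac1T\sum_t\ell_y^t\le\frac XT+\frac\eta8+\frac{\ln K}{\eta T}\le\frac XT+\frac98\eta.
\end{align}
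For each $y$, the terms $e_y(h_t)-\ell_y^t$ are martingale differences with conditional range of length $1$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
\begin{align}
\E\max_y\frac1T\sum_t\big(e_y(h_t)-\ell_y^t\big)\le\sqrt{\frac{\ln K}{2T}}\le\eta.
\end{align}
Including the term for running out of batches, the coefficients of $\eta$ sum to $\frac{83}8+\frac98+1+1<14$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $J=\lfloor K/2\rfloor$, $\kappa=4C\epsilon\le1/2$, and $\rho=1-(4C)^{-1/m}$. Then $\rho\le\ln(4C)/m\le1/2$. Let $W$ be a large integer. The family is indexed by a binary matrix $\xi\in\{0,1\}^{J\times W}$. For each $i\in[J]$, define two classes as follows.
\begin{itemize}
\item Class $2i-1$ spreads mass $\kappa$ uniformly over the points $(i,j,\xi_{ij})$, $j\in[W]$. It also puts mass $\rho$ on a \emph{key} point, which records $i$ and the whole $i$-th row of $\xi$.
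\item Class $2i$ spreads mass $\kappa$ uniformly over the points $(i,j,1-\xi_{ij})$, $j\in[W]$.
\end{itemize}
The remaining mass of each class lies on a point of its own that does not depend on $\xi$. If $K$ is odd, the last class has only such a point. The supports are disjoint, so $R(\pi)=0$ for all $\pi$ and $R^*=0$.

The trainer labels the keys and the private points correctly. It labels all points of pair $i$ correctly whenever its batch contains the $i$-th key. Every class then has expected error at most $\kappa(1-\rho)^m=\epsilon$.

Now draw $\xi$ uniformly. Each key is absent from the learner's data with probability at least $(4C)^{-L}\ge1/J$, independently across $i$. Some key is thus absent with probability at least $1-1/e$. Condition on such data and on the learner's seed, and let $i$ be the first absent key. At most $2Lm$ entries of row $i$ have been observed. The others remain independent and uniform.

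For an unobserved entry $j$, let $Z_j\in[0,2]$ be the sum of the error probabilities of $\hat h$ at $(i,j,0)$ and $(i,j,1)$. These variables are independent. Each of the two points is equally likely to belong to either class of the pair, so $\E Z_j\ge1$. Also,
\begin{align}
e_{2i-1}(\hat h)+e_{2i}(\hat h)\ge\frac\kappa W\sum_{\text{unobserved }j}Z_j.
\end{align}
If $W$ is large enough in terms of $Lm$, Chebyshev's inequality makes the right side at least $3\kappa/4$ with probability at least $0.9$. In that case the worst-class error is at least $3\kappa/8>C\epsilon$. The total probability is at least $0.9(1-1/e)>1/2$ on average over $\xi$, and hence for some $\xi$.

\section{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}

An instance of class $y$ records $y$ and a uniform variable $u\in[0,1]$, so all Bayes risks and $R^*$ are zero. Independently of $u$, an instance of class $1$ also carries a \emph{mark} with probability $\rho=1-(4C)^{-1/m}$. A mark is a random set $B\subseteq[K]$ that contains each class independently with probability $\epsilon/2$.

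The trainer ignores the prior. If its batch contains a mark, it takes the first mark $B$ and returns a classifier that is wrong exactly on the classes in $B$. Otherwise it returns a classifier that is wrong exactly when $u\le2C\epsilon$. Every class has expected error at most $\epsilon/2+2C\epsilon/(4C)=\epsilon$.

Define
\begin{align}
k=\Big\lfloor\frac{\ln K}{4\ln(32C)}\Big\rfloor,\qquad J=\Big\lfloor\frac k{4C\epsilon}\Big\rfloor.
\end{align}
For large $K_0$ we have $k\ge1$, and then $J\ge k/(8C\epsilon)\ge k$. Take $c=1/(256C\ln(4C)\ln(32C))$. The expected number of marks in the learner's data is at most $Lm\rho\le L\ln(4C)\le J/4$. With probability at least $3/4$ there are at most $J$ marks. We can generate the marks as an initial segment of an independent sequence $B_1,B_2,\dots$, so it suffices to study $B_1,\dots,B_J$.

Let $\mathcal Y$ be the set of classes that belong to exactly $k$ of these $J$ sets. The classes enter $\mathcal Y$ independently, each with probability
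\begin{align}
\binom Jk\Big(\frac\epsilon2\Big)^k\Big(1-\frac\epsilon2\Big)^{J-k}
&\ge\Big(\frac{J\epsilon}{2k}\Big)^ke^{-J\epsilon}\nonumber\\
&\ge(32C)^{-k}\ge K^{-1/4}.
\end{align}
By the Chernoff bound, $|\mathcal Y|\ge K^{3/4}/2$ except with probability at most $\exp(-K^{3/4}/8)$.

Condition on such a set $\mathcal Y$. The membership patterns of its classes are independent uniform $k$-subsets of $[J]$. Hence each $|B_j\cap\mathcal Y|$ is binomial with mean
\begin{align}
|\mathcal Y|\,k/J\ge4C\epsilon|\mathcal Y|\ge2K^{1/4},
\end{align}
where we used $\epsilon\ge K^{-1/2}$. It falls below half its mean with probability at most $\exp(-K^{1/4}/4)$. Since $J\le\sqrt K\ln K$, a union bound shows the following for large $K_0$. With probability at least $3/4$, the set $\mathcal Y$ is nonempty and $|B_j\cap\mathcal Y|\ge2C\epsilon|\mathcal Y|$ for all $j\le J$.

With probability at least $1/2$, this event holds and there are at most $J$ marks. Every model obtainable from the data then has risk at least $2C\epsilon$ under the uniform prior on $\mathcal Y$. The same is true of every mixture of these models, whose worst-class error is therefore at least $2C\epsilon$.

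\begin{thebibliography}{99}
\bibitem{wald} A. Wald, \emph{Statistical Decision Functions}. Wiley, 1950.
\bibitem{sagawa} S. Sagawa, P. W. Koh, T. B. Hashimoto, and P. Liang, ``Distributionally robust neural networks for group shifts: On the importance of regularization for worst-case generalization,'' in \emph{Proc. ICLR}, 2020.
\bibitem{wei} J. Wei, H. Narasimhan, E. Amid, W.-S. Chu, Y. Liu, and A. Kumar, ``Distributionally robust post-hoc classifiers under prior shifts,'' in \emph{Proc. ICLR}, 2023.
\bibitem{choi} H. Choi and D. Seo, ``Deep minimax classifiers for imbalanced datasets with a small number of minority samples,'' arXiv:2502.16948, 2025.
\bibitem{freund} Y. Freund and R. E. Schapire, ``Adaptive game playing using multiplicative weights,'' \emph{Games Econ. Behav.}, vol. 29, 1999.
\bibitem{chen17} R. S. Chen, B. Lucier, Y. Singer, and V. Syrgkanis, ``Robust optimization for non-convex objectives,'' in \emph{Proc. NeurIPS}, 2017.
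\bibitem{mohri} M. Mohri, G. Sivek, and A. T. Suresh, ``Agnostic federated learning,'' in \emph{Proc. ICML}, 2019.
\bibitem{diana} E. Diana, W. Gill, M. Kearns, K. Kenthapadi, and A. Roth, ``Minimax group fairness: Algorithms and experiments,'' in \emph{Proc. AIES}, 2021.
\bibitem{zhang24} Z. Zhang, W. Zhan, Y. Chen, S. S. Du, and J. D. Lee, ``Optimal multi-distribution learning,'' in \emph{Proc. COLT}, 2024.
\bibitem{peng} B. Peng, ``The sample complexity of multi-distribution learning,'' in \emph{Proc. COLT}, 2024.
\bibitem{hanashiro} R. Hanashiro, A. Shetty, and P. Jaillet, ``Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise,'' arXiv:2602.21039, 2026.
\bibitem{zhang23} L. Zhang, H. Bai, P. Zhao, T. Yang, and Z.-H. Zhou, ``Stochastic approximation approaches to group distributionally robust optimization and beyond,'' arXiv:2302.09267.
\bibitem{menon} A. K. Menon, S. Jayasumana, A. S. Rawat, H. Jain, A. Veit, and S. Kumar, ``Long-tail learning via logit adjustment,'' in \emph{Proc. ICLR}, 2021.
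\bibitem{probing} J. Langford and B. Zadrozny, ``Estimating class membership probabilities using classifier learners,'' in \emph{Proc. AISTATS}, 2005.
\bibitem{tournaments} A. Beygelzimer, J. Langford, and P. Ravikumar, ``Error-correcting tournaments,'' in \emph{Proc. ALT}, 2009.
\bibitem{valiant} L. G. Valiant and V. V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theor. Comput. Sci.}, vol. 47, 1986.
\bibitem{replicable} R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, ``Reproducibility in learning,'' in \emph{Proc. STOC}, 2022.
\bibitem{klein} P. Klein and N. E. Young, ``On the number of iterations for Dantzig--Wolfe optimization and packing-covering approximation algorithms,'' \emph{SIAM J. Comput.}, vol. 44, 2015.
\bibitem{blum} A. Blum, N. Haghtalab, A. D. Procaccia, and M. Qiao, ``Collaborative PAC learning,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{chen18} J. Chen, Q. Zhang, and Y. Zhou, ``Tight bounds for collaborative PAC learning via multiplicative weights,'' in \emph{Proc. NeurIPS}, 2018.
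\bibitem{nguyen} H. L. Nguyen and L. Zakynthinou, ``Improved algorithms for collaborative PAC learning,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. STOC}, 2015.
\end{thebibliography}

\end{document}
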